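# Anytime Constraints with Delayed Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

An anytime constraint requires a policy's cumulative cost to stay within budget at every step, almost surely. Known algorithms assume that each cost is observed as soon as it is incurred. We ask how much extra budget recovers the optimal value, up to a loss $\gamma$, when costs are reported $\tau$ steps late. With one constraint, the answer does not grow with the horizon $H$. A black-box reduction needs $\tau+O(\sqrt{\tau\log(2/\gamma)}+\log(2/\gamma))$ extra budget. The leading term is exact, and the second-order term is optimal up to a constant for all small $\gamma\ge 2^{-\tau}$. With $d\ge2$ constraints and fixed $\gamma$, the answer is $\Theta(\min\{H,\sqrt{\tau H\log d}\})$, so a single step of delay already costs $\sqrt H$. If no value may be lost, the answer is exactly $\tau m$, where $m$ is the number of distinct random cost distributions. The horizon-free bound rests on a bounded noise distribution that is nearly divisible by every short list of cost distributions.

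## 1 INTRODUCTION

Let $M$ be a constrained Markov Decision Process (cMDP) with budget $B$. McMahan and Zhu (2024) call a policy feasible for the *anytime constraint* if, with probability one, $\sum_{t\le h}c_t\le B$ for every $h\in[H]$. They show that an optimal policy needs only the current state and the cumulative cost. In many applications, however, the cumulative cost is not available when it is needed. Consider a scheduler that buys cloud computation under a hard spending cap. It knows which jobs it has launched, but the charge for each job is posted several jobs later.

At a fixed budget, such a delay can be fatal. A policy that ignores even one cost can be arbitrarily suboptimal (McMahan and Zhu, 2024, Proposition 1). The same paper overcomes computational hardness by letting the policy exceed its budget slightly. This suggests the following question.

> *How much extra budget lets an agent whose costs arrive $\tau$ steps late match an agent that sees them at once?*

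Scale the costs so that each is uncertain by at most $1$. The delayed agent then always knows its cumulative cost to within $\tau$, so one may expect the answer to be about $\tau$. The difficulty is that the agent must act on a guess for each cost. The policy it imitates makes irreversible choices based on that guess, and the errors accumulate. Independent guesses drift from the truth by about $\sqrt H$. Guesses that are steered toward the truth have the wrong distribution, which can destroy the value.

**Our Contributions.** We determine the required extra budget in three regimes. Total reward is normalized to $[0,1]$, and $\gamma$ is the permitted loss.

| Constraints | Loss | Extra budget |
|---|---|---|
| $d=1$ | $2^{-\tau}\le\gamma\le\gamma_0$ | $\tau+\Theta\big(\sqrt{\tau\log(1/\gamma)}\big)$ |
| $d\ge2$ | $d^{-\tau}\le\gamma<1$ | $\Theta\big(\min\{H,\sqrt{\tau H\log d}\}\big)$ |
| any $d$, with $m$ random cost distributions | $\gamma=0$ | exactly $\tau m$ |

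Here $\gamma_0$ is an absolute constant, and the first and last rows assume that $H$ is long enough to contain the hard instance.

The main result is the upper bound for one constraint. It holds for every $\gamma>0$ and does not depend on the horizon, the numbers of states and actions, or the size of the costs. It converts any undelayed policy into a delayed one without using the rewards or transitions. The second row shows that no horizon-free bound is possible with two constraints.

For $d=1$ and $\gamma<2^{-\tau}$, we leave a gap. Over long horizons, the answer there lies between $\Omega((\tau^2\log(1/\gamma))^{1/3})$ and $O(\log(1/\gamma))$.

### 1.1 Related Work

**Anytime Constraints.** After McMahan and Zhu (2024), McMahan (2024) gave an approximation scheme with exact feasibility for one constraint, and McMahan (2025) gave bicriteria schemes for more general constraints. These works take costs to be deterministic or immediately observed. Our reductions can be applied to the anytime-constrained policies they output.

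**Delayed Feedback.** Delayed MDPs are classically handled by enlarging the state (Altman and Nain, 1992; Katsikopoulos and Engelbrecht, 2003). This finds the best delayed policy but does not compare it with the best undelayed one. Guha et al. (2010) and Guha (2026) prove approximation ratios for budgeted bandit problems with delay.

In online learning, delay increases regret additively in stochastic problems and multiplicatively in adversarial ones (Weinberger and Ordentlich, 2002; Joulani et al., 2013). Here both behaviors occur in one stochastic model, and the number of constraints decides between them. Our upper bound of $\tau m$ adapts the queues of Joulani et al. Our upper bound for $d\ge2$ uses the interleaving of Weinberger and Ordentlich. Neither method gives a bound independent of both $H$ and $m$.

**Balancing and Background Noise.** Following a simulated trajectory is the "control with a guide" of Krasovskii and Subbotin (1988). Our results for $d\ge2$ draw on balancing games (Spencer, 1977), and the adversary resembles that of Benadè et al. (2018) for online envy.

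Ruzsa and Székely (1988) and Pomatto et al. (2020) use independent noise to make signed measures positive and to create stochastic dominance. Their noise is tailored to the given distributions and is generally unbounded. We need a bounded noise that serves all distributions at once, and we obtain it approximately. The invariant of our algorithm, that a hidden buffer reveals nothing through its past outputs, is in the spirit of Burke (1956) and Rogers and Pitman (1981).

## 2 DELAYED COSTS

**Constrained Markov Decision Processes.** A cMDP has finite state and action sets, a horizon $H$, an initial state, and a budget $B\in\mathbb R^d$. Taking action $a$ in state $s$ at step $h$ yields expected reward $r_h(s,a)$, a cost $c_h\sim C_h(s,a)$, and, independently, a next state drawn from $P_h(s,a)$. Each cost distribution has finite support in $\mathbb R^d$. Vector inequalities are coordinatewise.

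A policy is *$\Delta$-additive feasible* if, almost surely, $\sum_{t\le h}c_t\le B+\Delta\mathbf 1$ for all $h$. It is *feasible* if this holds with $\Delta=0$. We write $V^\pi$ for the value of $\pi$ and $V^*$ for the best value of a feasible policy that sees the whole history.

**Assumption 1 (Normalization).** The support of each $C_h(s,a)$ has $\ell_\infty$-diameter at most $1$, and $\sum_h r_h(s_h,a_h)\in[0,1]$ on every trajectory.

The assumption only fixes units. Costs may be negative or large. If rewards instead lie in $[0,1]$ at each step, replace $\gamma$ by $\gamma/H$ in our upper bounds to obtain an absolute loss of $\gamma$.

**Interaction Protocol.** Throughout, $1\le\tau<H$. A *$\tau$-delayed* policy chooses $a_h$ after seeing $s_1,a_1,\dots,s_h$ and only the costs $c_1,\dots,c_{h-1-\tau}$. It may use private randomness. Our upper bounds also cover variable delays of at most $\tau$, since early reports can be ignored.

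**Objective.** We study the following quantity.

**Definition 1 (Price of Delay).** For $0\le\gamma<1$, let $\Delta_d(H,\tau,\gamma)$ be the infimum of all $\Delta\ge0$ with the following property. Every feasible cMDP with $d$ constraints and horizon $H$ that satisfies Assumption 1 has a $\tau$-delayed, $\Delta$-additive feasible policy of value at least $V^*-\gamma$.

Padding with zero costs shows that the price is nondecreasing in $d$ and $H$.

**Lower Bounds.** A delayed agent must allow for the event that all $\tau$ pending costs are maximal, however unlikely it is. It also pays for ordinary fluctuations in costs that were pending when it made an earlier decision. The two charges add.

**Theorem 1 (One Constraint).**

1. Always, $\Delta_1(H,\tau,\gamma)\ge\tau$.
2. There is an absolute constant $\gamma_0>0$ such that, if $H\ge2\tau+2$ and $2^{-\tau}\le\gamma\le\gamma_0$, then $\Delta_1(H,\tau,\gamma)\ge\tau+\Omega(\sqrt{\tau\log(1/\gamma)})$.
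3. For any integer $k\ge1$, if $H\ge2k^2(\tau+1)+2$ and $\gamma<2^{-36k^3\tau}$, then $\Delta_1(H,\tau,\gamma)\ge k\tau/2$.

With one constraint, guessing the largest possible cost is always safe. With two, the support need not have a largest element, and the environment can exploit every wrong guess.

**Theorem 2 (Several Constraints).** For $d\ge2$ and every $\gamma<1$,
$$\Delta_d(H,\tau,\gamma)=\Omega\big(\min\{H,\sqrt{\tau H\log d}\}\big).$$

**Remark 1.** All lower bounds in this paper also hold for nonnegative costs.

## 3 EXACT REDUCTION

All of our algorithms run an undelayed policy $\pi$ on invented costs. After step $h$, the agent knows $c_1,\dots,c_{h-\tau}$. It picks a *surrogate* $c'_h$ in the support of $C_h(s_h,a_h)$. It then obtains $a_{h+1}$ by giving $\pi$ the *surrogate history* $(s_1,a_1,c'_1,\dots,s_{h+1})$. We call $e_h:=\sum_{t\le h}(c_t-c'_t)$ the *discrepancy*.

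**Lemma 1 (Surrogates).** Suppose $\pi$ is $\epsilon$-additive feasible and, almost surely, $e_h\le\Delta\mathbf 1$ for all $h$. Then the resulting delayed policy is $(\epsilon+\Delta)$-additive feasible. Its value is the expected reward of the surrogate history.

We therefore want surrogates that are distributed like real costs and whose sum surely keeps up with the real sum.

**Replay.** When a cost distribution is used repeatedly, the agent can report the cost that it produced $\tau$ uses ago. For exactly optimal value, this is the best possible method.

**Theorem 3 (Exact Value).** If a feasible cMDP has at most $m$ distinct cost distributions that are not point masses, then it has a $\tau$-delayed, $\tau m$-additive feasible policy of value $V^*$. For $H\ge m(\tau+1)+2$, the bound $\tau m$ cannot be lowered, even when $d=1$. Consequently, $\Delta_d(H,\tau,0)=\Theta(H)$.

## 4 APPROXIMATION ALGORITHMS

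Replay keeps a separate store of randomness for each distribution. We now take $d=1$ and show that one store can serve them all, at a small loss in value.

**The Buffer.** The store is a private real number $z$. The agent adds each true cost to $z$ when it is reported and subtracts each guess when it is made. Suppose that, given the guesses so far, $z$ has law $\nu*C$, where $C$ is the current cost distribution. By Bayes' rule, the agent can split $z$ into a guess of law $C$ and an *independent* remainder of law $\nu$. When the true cost arrives, adding it restores the law $\nu*C$.

For this to work, the law of $z$ must be divisible, under convolution, by any $\tau$ distributions that may be pending. The next lemma achieves this approximately. A *list* is a multiset of mean-zero distributions on $[-1,1]$, and $L+C$ denotes the list $L$ with $C$ added.

**Lemma 2 (Division).** There is an absolute constant $K\ge1$ with the following property. Let $\ell\ge1$ and $R=R(\ell):=K\sqrt{\ell(\tau+\ell)}$. To each list $L$ of size at most $\tau$ one can assign a probability density $\nu_L$ that vanishes outside $[-R,R]$, so that whenever $|L|<\tau$,
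$$\mathrm{TV}(\nu_{L+C}*C,\ \nu_L)\le e^{-\ell}\,\mathrm{Var}(C)/R^2 .$$

**Savings.** The errors in Lemma 2 add up, so a single buffer would need $\ell$ to grow with $H$. To avoid this, the agent slightly overstates its costs to $\pi$. The overstatements are savings, which eventually pay for a larger and more accurate buffer. Savings grow linearly in the rate of overstatement, while the statistical evidence of it grows quadratically.

To *inflate* a value $\hat c$ at rate $\lambda\in[0,1]$, draw an independent $\tilde c\sim C$. Output $c'=\tilde c$ with probability $\lambda(\tilde c-\hat c)^+$, and output $c'=\hat c$ otherwise.

**Lemma 3 (Inflation).** Let $C$ have mean $\mu$, variance $v$, and support of diameter at most $1$. For $\hat c$ in the support, $0\le c'-\hat c\le1$. If $\hat c\sim C$, then $c'$ has law $C(x)(1+\lambda(x-\mu))$. Hence $\mathbb E[c'-\hat c]=\lambda v$, and the KL divergence of this law from $C$ is at most $\lambda^2v$.

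**The Protocol.** Time is divided into epochs $i=1,2,\dots$, with parameters
$$N_i:=14\cdot2^i/\gamma,\qquad \ell_i:=3\ln N_i,\qquad R_i:=R(\ell_i),\qquad\lambda_i:=1/(N_i^2R_i).$$
Let $\nu^i_L$ be the densities of Lemma 2 for $\ell_i$. Abbreviate $C_h(s_h,a_h)$ to $C_h$. Let $\mu_h$ and $v_h$ be its mean and variance, and let $C_h^\circ$ be its translate with mean zero. After step $h$, the agent can compute the *visible discrepancy*
$$D_h:=\sum_{t\le h-\tau}(c_t-\mu_t)-\sum_{t\le h}(c'_t-\mu_t).$$

**Algorithm 1 (Buffer Protocol).** To choose $c'_h$ during epoch $i$, which began at step $h_0$:

1. *Initialize.* If $h=h_0$, draw a fresh $z\sim\nu^i_\varnothing$.
2. *Deposit.* If $h-\tau\ge h_0$, add $c_{h-\tau}-\mu_{h-\tau}$ to $z$.
3. *Withdraw.* Let $L_h:=\{C^\circ_t:\max(h_0,h-\tau+1)\le t\le h\}$. Draw $\hat c_h=c$ with probability proportional to $C_h(c)\,\nu^i_{L_h}(z-c+\mu_h)$, and subtract $\hat c_h-\mu_h$ from $z$. If all these weights are zero, the protocol *stalls* and skips to line 5.
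4. *Inflate.* Obtain $c'_h$ by inflating $\hat c_h$ at rate $\lambda_i$.
5. *Guard.* If the protocol stalled or $D_h>2R_1$, abandon it. For every $t\ge h$, let $c'_t$ be the largest point in the support of $C_t$.
6. *Grow.* If the savings $\sum_{t=h_0}^h(c'_t-\hat c_t)$ are at least $5R_i$, begin epoch $i+1$ at step $h+1$.

### 4.1 Approximation Guarantees

**Theorem 4 (Horizon-Free Reduction).** Let $d=1$ and $0<\gamma<1$. Algorithm 1 turns any $\epsilon$-additive feasible policy $\pi$ into a $\tau$-delayed, $(\epsilon+\tau+2R_1)$-additive feasible policy of value at least $V^\pi-\gamma$. In particular, for every $H$,
$$\Delta_1(H,\tau,\gamma)\le\tau+O\Big(\sqrt{\tau\log(2/\gamma)}+\log(2/\gamma)\Big).$$

**Several Constraints.** For $d\ge2$, Theorem 2 leaves room for a simpler method. The agent samples its surrogates independently. If the discrepancy becomes unusually large, it switches to a deterministic balancing rule.

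**Theorem 5 (Balancing Reduction).** For $d\ge2$ and $0<\gamma<1$,
$$\Delta_d(H,\tau,\gamma)\le\min\Big\{H,\ \tau+2\sqrt{\tau H\ln d}+\sqrt{2H\ln(d/\gamma)}\Big\}.$$

Theorems 1 and 4 give the first row of the table, Theorems 2 and 5 give the second, and Theorem 3 gives the third.

**Remark 2 (Computation).** The densities in Lemma 2 are explicit one-dimensional integrals. Algorithm 1 can be run with an expected number of real arithmetic operations polynomial in $H$, $1/\gamma$, and the support sizes (Appendix C.4). It can therefore be paired with the additive approximation of McMahan and Zhu (2024).

**Remark 3 (Strict Feasibility).** Suppose $B$ may never be exceeded. Apply Algorithm 1 to an optimal policy for budget $B-\tau-2R_1$, if that budget is feasible. The result is feasible for $B$ and loses at most $\gamma$ against the undelayed optimum for the smaller budget.

## 5 CONCLUSIONS

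Under one anytime constraint, late cost reports can be offset by little more than the worst-case uncertainty in the pending costs. Under two constraints, or if no value may be lost, the required budget grows polynomially with the horizon.

Three questions remain. The first is the correct power of $\log(1/\gamma)$ for one constraint and constant delay, which lies between $1/3$ and $1$. The second is whether Theorem 4 extends from late observations to noisy readings of the cumulative cost. The third is what can be done when the cost distributions must be learned.

## A Proofs for Section 2

Several lower bounds use the following cMDP.

**Declaration Games.** There are $T$ rounds. At the start of each round, a *label* is drawn uniformly from a finite set, which may depend on the round, and is shown in the state. A label specifies $p\in(0,1)$ and $u\in[-1,1]^d$. Each of the next $\tau$ steps costs $u$ with probability $p$ and $0$ otherwise. Let $X_t$ be the number of successes in round $t$. The agent then *declares* some $Y_t\in\{0,\dots,\tau\}$ at cost $-Y_tu$.

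A final step after the last round costs $\tau\mathbf1$, and the budget is $\tau\mathbf 1$. With one initial step to draw the first label, the horizon is $T(\tau+1)+2$.

The *balance* is $E_t:=\sum_{j\le t}(X_j-Y_j)u_j$. The *transcript* is the sequence of labels and declarations. The *honest* policy $Y_t=X_t$ is feasible. A delayed policy must choose $Y_t$ before seeing any cost of round $t$.

Under a delayed policy, there is always a positive probability that $X_j=Y_j$ in all remaining rounds. Hence a $\Delta$-additive feasible delayed policy has $E_t\le\Delta\mathbf1$ almost surely for every $t$. This argument uses only the constraint at the last step. It remains valid if we add $\tau\mathbf1$ to the cost of every step and $H\tau\mathbf1$ to the budget. Our other hard instances already have nonnegative costs, so Remark 1 follows.

**Lemma 4 (Separation).** Suppose that, in a declaration game, every $\Delta$-additive feasible delayed policy has a transcript law at total variation distance more than $\gamma$ from the honest law $P$. Then rewards can be chosen so that each such policy has value less than $V^*-\gamma$.

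*Proof.* Every delayed policy is a mixture of the finitely many deterministic ones. A mixture is $\Delta$-additive feasible exactly when its components are. The transcript laws in question therefore form a polytope $\mathcal Q$, which we may assume is nonempty. By the minimax theorem,
$$\max_{\varphi}\min_{Q\in\mathcal Q}(\mathbb E_P\varphi-\mathbb E_Q\varphi)=\min_{Q\in\mathcal Q}\mathrm{TV}(P,Q)>\gamma,$$
where $\varphi$ ranges over $[0,1]$-valued functions of the transcript. Let the state record the transcript, and pay a maximizing $\varphi$ at the final step. Then $V^*\ge\mathbb E_P\varphi$. ∎

We use two more facts. First, let $b:=\lceil\tau/2\rceil$. For every $Y\in\{0,\dots,\tau\}$, there is an $X\in\{0,\dots,\tau\}$ with $|X-Y|=b$. Second, every walk $x_0,x_1,\dots$ with steps $\pm1$ satisfies
$$2\sum_{j=1}^t x_{j-1}(x_j-x_{j-1})=x_t^2-x_0^2-t.\tag{1}$$

### A.1 Proof of Theorem 1

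**First Claim.** The budget is $\tau$, and the first $\tau$ costs are Bernoulli$(p)$. At step $\tau+1$, the agent may pay $\tau$ to collect reward $1$. Then $V^*=(1-p)^\tau$, which exceeds $\gamma$ for small $p$. A delayed policy that ever collects the reward has total cost $2\tau$ with positive probability.

**Second Claim.** Let $X\sim\mathrm{Bin}(\tau,1/2)$, let $x\ge0$, and put $q:=\Pr[X>\tau/2+x]$. The budget is $2\tau$, and the process has four stages.

- The first $\tau$ costs are Bernoulli$(1/2)$, with sum $X$.
- At step $\tau+1$, the agent either quits with reward $1-q$ and no further cost, or continues.
- If it continues, the next $\tau$ costs are Bernoulli$(p)$.
- It may then pay $3\tau/2$ to collect reward $1$.

An undelayed agent can continue exactly when $X\le\tau/2$, and collect exactly when the second block costs nothing. This is feasible, so $V^*\ge1-q/2-\tau p$.

A delayed agent decides whether to quit independently of $X$. It decides whether to collect without seeing the second block, which may cost $\tau$. If it is $(\tau+x)$-additive feasible, it can collect only when $X\le\tau/2+x$. Its value is thus at most $1-q$. Taking $p$ small shows that $\Delta_1\ge\tau+x$ whenever $q>2\gamma$.

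The standard lower bound on binomial tails gives $q\ge\alpha e^{-\beta x^2/\tau}$ for $x\le\tau/8$, with absolute constants $\alpha,\beta>0$. Take $x=c\sqrt{\tau\ln(1/\gamma)}$ for a small absolute constant $c$. Since $\gamma\ge2^{-\tau}$, we have $x\le\tau/8$. Then $q\ge\alpha\sqrt\gamma>2\gamma$ for $\gamma\le\gamma_0$.

**Third Claim.** Use the declaration game with $d=1$, $u=1$, and $T=2k^2$. The labels are $x\in[k]$, and label $x$ has odds $p/(1-p)=2^{-16x}$. Fix a $\Delta$-additive feasible delayed policy with $\Delta<bk$, and let $Q$ be its transcript law.

We construct a single play, starting from $x_0=1$. In round $t$:

- Use the label $x_{t-1}$.
- Let $Y_t$ be the most likely declaration given the play so far. Its probability is at least $1/(\tau+1)\ge2^{-\tau}$.
- Fix a cost sequence for the round with $|X_t-Y_t|=b$, and set $x_t:=x_{t-1}+(X_t-Y_t)/b$.

The play has positive probability and $E_t=b(x_t-1)$, so $x_t\le k$. Stop when $x_t=0$ or $t=2k^2$. Let $\xi$ be the transcript up to that point.

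The chosen cost sequence in round $j$ has probability $p^{X_j}(1-p)^{\tau-X_j}$. The honest policy declares $Y_j$ with probability at most $2^\tau p^{Y_j}(1-p)^{\tau-Y_j}$. Since $Q(\xi)$ is at least the probability of the play and $2\tau\le4b$, identity (1) gives
$$\log_2\frac{Q(\xi)}{P(\xi)}\ge\sum_{j\le t}\big(-4b-16b\,x_{j-1}(x_j-x_{j-1})\big)=4b\,(t+2-2x_t^2)\ge1 .$$
Hence $\mathrm{TV}(P,Q)\ge P(\xi)$. Under $P$, each label has probability at least $2^{-k}$ and each declaration at least $2^{-17k\tau}$. Thus $P(\xi)\ge2^{-36k^3\tau}>\gamma$. Lemma 4 gives $\Delta_1\ge bk\ge k\tau/2$. ∎

### A.2 Proof of Theorem 2

Fix integers $k\ge1$ and $1\le r\le\log_2d$, and use a declaration game with $T=4rk^2$ and $p=1/2$. A label is a pair $(I,x)$, where $I$ is a dyadic subinterval of $[2^r]$ with at least two coordinates and $x\in[2k-1]$. Its vector $u$ equals $1$ on the left half of $I$, equals $-x/(2k)$ on the right half, and is zero elsewhere.

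Fix any delayed policy. We construct a play of positive probability in $r$ phases, starting with $I=[2^r]$. At the start of each phase, all coordinates of $I$ have the same balance.

Set $x_0=k$. In round $t$ of the phase, use the label $(I,x_{t-1})$, any declaration $Y_t$ of positive probability, and costs with $|X_t-Y_t|=b$. Set $x_t:=x_{t-1}+(X_t-Y_t)/b$. By (1), after $t$ rounds the left and right halves have gained
$$b(x_t-k)\qquad\text{and}\qquad\frac b{4k}\,(t+k^2-x_t^2),$$
respectively. End the phase when $x_t\in\{0,2k\}$ or $t=4k^2$. If $x_t=2k$, the left half has gained $bk$. Otherwise, the right half has gained at least $bk/4$. Replace $I$ by that half.

After $r$ phases, some coordinate has balance at least $rk\tau/8$. So no delayed policy is $\Delta$-additive feasible for a smaller $\Delta$, whatever its value.

It remains to choose the parameters. Let $n:=\lfloor(H-2)/(4\tau+4)\rfloor$. If $n\ge1$, take $r=\min\{n,\lfloor\log_2d\rfloor\}$ and $k=\lfloor\sqrt{n/r}\rfloor$. The bound is then at least $\tau\sqrt{rn}/16$, and $n=\Omega(H/\tau)$ gives the claim. If $n=0$, then $H=O(\tau)$ and the first claim of Theorem 1 applies. ∎

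## B Proofs for Section 3

### B.1 Proof of Lemma 1

Each action in the surrogate history has positive probability under $\pi$. Each surrogate cost and each next state lies in the appropriate support. The surrogate history therefore has positive probability when $\pi$ is run in $M$, so $\sum_{t\le h}c'_t\le B+\epsilon\mathbf1$ for all $h$. Adding $e_h$ proves the first claim. The second holds because the real and surrogate histories have the same states and actions. ∎

### B.2 Proof of Theorem 3

**Upper Bound.** Let $\pi$ be optimal. Deterministic costs serve as their own surrogates. For each other distribution, draw an i.i.d. sequence $w_{1-\tau},\dots,w_0,w_1,\dots$ in advance. The agent privately draws the first $\tau$ entries, and $w_j$ for $j\ge1$ is the true cost at the $j$th use of that distribution.

The surrogate at the $j$th use is $w_{j-\tau}$. It is either private or was incurred at least $\tau$ steps earlier, so it is available. The surrogate history reads each sequence in order and depends on no unread entry. It therefore has exactly the law of a history of $\pi$.

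After $n$ uses, the distribution contributes $\sum_{j=1}^{\tau}(w_{n+1-j}-w_{1-j})\le\tau\mathbf1$ to the discrepancy. Lemma 1 applies with $\Delta=\tau m$.

**Lower Bound.** Define $q_0:=1$, $p_t:=q_{t-1}/(2\tau)$, and $q_t:=p_t^\tau q_{t-1}/2$. Use the declaration game with $m$ rounds in which round $t$ has the single label $p=p_t$, $u=1$.

Suppose a delayed policy has the honest transcript law. Then $\Pr[Y_t\ne0]\le\tau p_t=q_{t-1}/2$. Let $A_t$ be the event that $X_j=\tau$ and $Y_j=0$ for all $j\le t$. Since $X_t$ is independent of $A_{t-1}\cap\{Y_t=0\}$, induction gives
$$\Pr[A_t]\ge p_t^\tau\big(\Pr[A_{t-1}]-q_{t-1}/2\big)\ge q_t>0 .$$
On $A_m$, the balance is $\tau m$. Thus Lemma 4 applies with $\gamma=0$ and any $\Delta<\tau m$.

Finally, independent surrogates preserve the value and have $e_h\le H\mathbf1$, so $\Delta_d(H,\tau,0)\le H$. For the matching lower bound, take $m=\lfloor(H-2)/(\tau+1)\rfloor$, or use Theorem 1 if this is zero. ∎

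## C Proofs for Section 4

### C.1 Proof of Lemma 2

Let $k:=\kappa\ell$ for a large absolute constant $\kappa$. The constants hidden in $O(\cdot)$ do not depend on $\kappa$. Put
$$\sigma^2:=120\tau+16k,\qquad\rho:=\sqrt k/\sigma\le\tfrac14,\qquad\delta:=e^{-0.45k},\qquad r:=2\sigma^2\rho=2\sigma\sqrt k .$$

**Exact Signed Quotients.** Let $M_C(u):=\mathbb E_{c\sim C}\,e^{uc}$. For complex $|u|\le1$, we have $|M_C(u)-1|\le e-2$, because $C$ has mean zero. So $\log M_C$ is analytic there and has modulus at most $3/2$. Cauchy's estimate gives $|(\log M_C)''|\le12$ for $|u|\le1/2$. Define
$$F_L(u):=\frac{\sigma^2u^2}2-\sum_{C\in L}\log M_C(u),\qquad f_L(x):=\frac1{2\pi i}\int_{-i\rho}^{i\rho}e^{F_L(u)-ux}\,du .$$
Then $F_L(0)=F_L'(0)=0$, and $|F_L''-\sigma^2|\le\sigma^2/10$ for $|u|\le1/2$. The function $f_L$ is real by conjugate symmetry. Convolution with $C$ multiplies the integrand by $M_C(u)$, so
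$$f_{L+C}*C=f_L.\tag{2}$$

**Near Positivity and Decay.** We claim that
$$f_L(x)\ge-\rho\delta/\pi\ \text{ for all }x,\qquad|f_L^{(j)}(x)|\le2\rho^{j+1}\delta\ \text{ for }|x|\ge r,\ j=0,1,2.\tag{3}$$

Fix $x$ and let $G(u):=F_L(u)-ux$. For real $t,\omega\in[-\rho,\rho]$, Taylor's formula gives
$$G(t+i\omega)=G(t)+i\omega G'(t)-\tfrac12\sigma^2\omega^2(1+\theta),\qquad|\theta|\le\tfrac1{10}.\tag{4}$$
In particular, $\operatorname{Re}G(t+i\omega)\le G(t)-0.45\sigma^2\omega^2$.

Let $t^*$ minimize the convex function $G$ on $[-\rho,\rho]$. Deform the contour to pass through $t^*-i\rho$ and $t^*+i\rho$. Since $G\le0$ between $0$ and $t^*$, the integrand has modulus at most $\delta$ on the two horizontal sides. Together they contribute at most $\rho\delta/\pi$. For the vertical side there are two cases.

1. *The point $t^*$ is interior.* Then $G'(t^*)=0$. By (4), the vertical side contributes a positive multiple of $\int_{-\rho}^\rho e^{-\sigma^2\omega^2(1+\theta)/2}d\omega$. With $\theta$ replaced by $0$, this integral is at least $0.68\sqrt{2\pi}/\sigma$, because $\sigma\rho\ge1$. The replacement changes it by at most
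$$\int_{\mathbb R}e^{-\sigma^2\omega^2/2}\big(e^{\sigma^2\omega^2/20}-1\big)\,d\omega<0.06\sqrt{2\pi}/\sigma .$$
So the contribution is positive.

2. *The point $t^*$ is an endpoint.* Strong convexity gives $G(t^*)\le-0.45\sigma^2\rho^2=-0.45k$. The integrand then has modulus at most $\delta$ on the whole contour. On the horizontal sides we have, more precisely, $G(t)\le-0.45k|t|/\rho$ by convexity. The whole integral is therefore at most
$$\frac{\delta}{2\pi}\Big(\frac{2\rho}{0.45k}+\frac{\sqrt{2\pi}}\sigma\Big)\le\frac{\rho\delta}\pi$$
in modulus, once $\kappa$ is large.

This proves the first part of (3). If $|x|\ge r$, then $|F_L'(t)|\le1.1\sigma^2\rho<|x|$ on $[-\rho,\rho]$, so the second case holds. The contour has length $4\rho$, and each derivative in $x$ multiplies the integrand by $-u$, where $|u|\le\sqrt2\rho$. This proves the second part.

**Truncation.** Choose a smooth $\chi:\mathbb R\to[0,1]$ with $|\chi^{(j)}|=O(\rho^j)$ for $j\le2$, equal to $1$ for $|x|\le r+2$ and to $0$ for $|x|\ge r+2+1/\rho$. Let $g_L:=\chi\cdot(f_L+\rho\delta)$, which is nonnegative by (3). By (2), $(g_{L+C}*C-g_L)(x)=\mathbb E_{c\sim C}\,\psi_x(c)$, where
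$$\psi_x(c):=\big(\chi(x-c)-\chi(x)\big)\big(f_{L+C}(x-c)+\rho\delta\big).$$
The function $\psi_x$ vanishes on $[-1,1]$ unless $r+1\le|x|\le r+3+1/\rho$. This set has measure $O(1/\rho)$, and on it (3) gives $|\psi_x''|=O(\rho^3\delta)$. Since $\psi_x(0)=0$ and $C$ has mean zero, Taylor's formula yields
$$\|g_{L+C}*C-g_L\|_1=O\big(\rho^2\delta\,\mathrm{Var}(C)\big).\tag{5}$$

**Normalization.** Let $Z_L:=\int g_L$. By Fourier inversion, $f_\varnothing$ is within $e^{-k/2}/\sigma\le\rho\delta/2$ of the $N(0,\sigma^2)$ density. So $g_\varnothing$ dominates that density on $[-r,r]$, and $Z_\varnothing\ge0.9$. Applying (5) at most $\tau$ times, and using $\tau\rho^2\le k$, gives $Z_L\ge0.9-O(k\delta)\ge1/2$.

Set $\nu_L:=g_L/Z_L$ and $K:=44\kappa$. Then $r+2+1/\rho\le4\sigma\sqrt k\le R$, so $\nu_L$ vanishes outside $[-R,R]$. Also $\rho^2R^2=O(k^3)$. By (5),
$$\mathrm{TV}(\nu_{L+C}*C,\nu_L)\le\frac{\|g_{L+C}*C-g_L\|_1}{Z_L}=O(k^3\delta)\,\frac{\mathrm{Var}(C)}{R^2}.$$
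For large $\kappa$, the factor $O(k^3\delta)$ is at most $e^{-\ell}$ for all $\ell\ge1$. ∎

### C.2 Proof of Lemma 3

The bounds on $c'-\hat c$ are immediate. Let $c\sim C$. Inflation moves mass $\lambda C(x)\,\mathbb E(x-c)^+$ into the point $x$ and mass $\lambda C(x)\,\mathbb E(c-x)^+$ out of it. The net change is $\lambda C(x)(x-\mu)$. The new law has mean $\mu+\lambda v$. Its $\chi^2$ divergence from $C$ is $\lambda^2v$, which bounds its KL divergence. ∎

### C.3 Proof of Theorem 4

**Feasibility.** At every step before the guard fires,
$$e_h=D_h+\sum_{\max(0,h-\tau)<t\le h}(c_t-\mu_t)\le2R_1+\tau .$$
From then on $c_t\le c'_t$, so the discrepancy cannot increase. Lemma 1 gives the feasibility claim.

**Value.** We compare two auxiliary processes.

- The *unguarded process* runs Algorithm 1 without line 5. If it stalls, it ends in a special outcome of total reward $0$.
- The *ideal process* has no buffer and no guard. It draws each $\hat c_h$ afresh from $C_h$, and it follows lines 4 and 6.

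In either process, let $\xi_h:=(s_1,a_1,\hat c_1,c'_1,\dots,s_{h+1})$. The epoch containing step $h$ is determined by $\xi_{h-1}$. Let $U_i$ be the sum of $v_h$ over the steps of epoch $i$, with $U_i=0$ if that epoch is never reached. Expectations below refer to the ideal process.

The savings in epoch $i$ never exceed $5R_i+1\le6R_i$. By Lemma 3, their expectation is $\lambda_i\mathbb E[U_i]$. Hence
$$\mathbb E[U_i]\le6N_i^2R_i^2.\tag{6}$$
We also have $\sum_iN_i^{-1}=\gamma/14$ and $\sum_iN_i^{-2}=\frac13(\gamma/14)^2$.

**Claim 1.** *The ideal surrogate history is within total variation $\gamma/14$ of a history of $\pi$.*

*Proof.* The two differ only in the conditional laws of the costs. By the chain rule, convexity of KL divergence, Lemma 3, and (6), their divergence is at most
$$\sum_i\lambda_i^2\,\mathbb E[U_i]\le6\sum_iN_i^{-2}=2(\gamma/14)^2 .$$
Now apply Pinsker's inequality. ∎

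**Claim 2.** *The laws of $\xi_H$ in the unguarded and ideal processes are within total variation $12\gamma/14$.*

*Proof.* Let $z_h$ be the buffer after step $h$. In the unguarded process, a true cost affects nothing until it is deposited, so we may draw it at that moment. Then $(\xi_h,z_h)$ is a Markov chain, with stalling as an absorbing state. Let $\mathcal K_h$ be its kernel at step $h$.

Let $I_h$ be the law under which $\xi_h$ is ideal and, given $\xi_h$, the buffer has density $\nu^i_{L_h}$, where $i$ is the epoch of step $h$. Let $I_0$ be the common initial law. We compare $I_{h-1}\mathcal K_h$ with $I_h$.

Start from $I_{h-1}$ and condition on $(\xi_{h-1},a_h)$. The action is drawn using only $\xi_{h-1}$, so it gives no further information about the buffer. Write $L_h=L+C_h^\circ$, where $|L|<\tau$, and put $\varepsilon_i:=N_i^{-3}R_i^{-2}$.

If there is no deposit, which includes the first step of an epoch, the buffer has density $\nu^i_L$ after line 2. If there is a deposit, then $L_{h-1}=L+C^\circ_{h-\tau}$, and the buffer has law $\nu^i_{L_{h-1}}*C^\circ_{h-\tau}$. By Lemma 2, this is within $\varepsilon_iv_{h-\tau}$ of $\nu^i_L$. Again by Lemma 2, $\nu^i_L$ is within $\varepsilon_iv_h$ of $\nu^i_{L_h}*C^\circ_h$.

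Suppose the buffer had exactly this last law. Line 3 samples one of two independent summands conditionally on their sum. It would thus almost surely not stall, and it would give $(\hat c_h,z_h)$ the product law $C_h\otimes\nu^i_{L_h}$. Inflation and the state transition do not use $z_h$, so the result would be $I_h$. Therefore
$$\mathrm{TV}(I_{h-1}\mathcal K_h,I_h)\le\mathbb E\big[\varepsilon_i\,(v_h+v_{h-\tau}\mathbf 1\{\text{deposit at }h\})\big].$$
Kernels do not increase total variation, so these errors add. Each $v_t$ is charged at most twice, both times within its own epoch. By (6), the total is at most $\sum_i2\varepsilon_i\mathbb E[U_i]\le12\sum_iN_i^{-1}$. ∎

**Claim 3.** *In the unguarded process, the probability that $D_h>2R_1$ at some step before a stall is at most $\gamma/14$.*

*Proof.* When epoch $j$ ends, at most $\tau$ of its true costs have not been deposited. Call them its *leftovers*. They have affected nothing, so conditionally on the process so far they are independent with their original laws. By Hoeffding's maximal inequality, some initial partial sum of the centered leftovers exceeds $R_j$ with probability at most $e^{-2R_j^2/\tau}\le1/N_j$.

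Suppose this happens in no epoch, and let $h$ lie in epoch $i$. In each epoch $j\le i$, deposits minus withdrawals equal the change in that epoch's buffer, which is at most $2R_j$. The quantity $D_h$ is the sum of these changes, plus the centered leftovers reported so far, minus all savings. Thus
$$D_h\le\sum_{j\le i}2R_j+\sum_{j<i}R_j-\sum_{j<i}5R_j=2R_1+\sum_{j<i}(2R_{j+1}-4R_j)\le2R_1 .$$
The last step uses $R_{j+1}\le2R_j$, which follows from $\ell_{j+1}\le2\ell_j$. ∎

By Claims 1 and 2, the unguarded process has expected reward at least $V^\pi-13\gamma/14$. Algorithm 1 agrees with it unless there is a stall, which was already assigned reward $0$, or the event in Claim 3 occurs. Its value is therefore at least $V^\pi-\gamma$.

Finally, $\ell_1=3\ln(28/\gamma)$ gives $R_1=O(\sqrt{\tau\log(2/\gamma)}+\log(2/\gamma))$. ∎

### C.4 Details for Remark 2

Once $N_i\ge H$, the agent may remain in epoch $i$ forever, since (6) then holds trivially. So only $\ell=O(\log(H/\gamma))$ is needed, and $1/\delta$ is polynomial in $H/\gamma$.

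Replace the integral defining $f_L$ by a midpoint rule whose nodes do not depend on $L$. Identity (2) holds separately at each node, so it remains exact. On the imaginary segment, the integrand has modulus at most $1$, and for $|x|\le R+2$ its derivative is $O(\sigma^2+R)$. Polynomially many nodes therefore approximate $f_L^{(j)}$ within $\rho^{j+1}\delta/2$ on this range, for $j\le2$. The functions $g_L$ stay nonnegative, and the truncation and normalization steps are unchanged.

Line 3 needs only the unnormalized values $g_L$. Line 1 can be implemented by rejection sampling on $[-R,R]$.

### C.5 Proof of Theorem 5

The bound $H$ was shown in Appendix B.2. For the other bound, let $\pi$ be optimal and put $W:=\sqrt{2H\ln(d/\gamma)}$. The agent draws each $c'_h$ independently from $C_h(s_h,a_h)$. It *switches* at the first $h>\tau$ for which some coordinate of $e_{h-\tau}$ exceeds $W$. It knows this vector when it chooses $c'_h$.

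**Value.** Without switching, the surrogate history has the law of a history of $\pi$. Each coordinate of $e_h$ is then a martingale with increments in $[-1,1]$. By Azuma's maximal inequality and a union bound, a switch has probability at most $de^{-W^2/(2H)}=\gamma$. The value is thus at least $V^*-\gamma$.

**Feasibility.** At every step $h$ before the switch, $e_h\le(W+\tau)\mathbf1$. Divide the remaining steps into $\tau$ classes by their residue modulo $\tau$. Each class has at most $n:=\lceil H/\tau\rceil$ steps. Let $\eta:=\sqrt{2\ln d/n}$.

At step $h$, let $G$ be the sum of $c_t-c'_t$ over the earlier steps of the same class. These steps satisfy $t\le h-\tau$, so $G$ is known. Choose $c'_h$ to maximize $\sum_je^{\eta G_j}c_j$ over all $c$ in the support of $C_h(s_h,a_h)$.

Then $g:=c_h-c'_h$ lies in $[-1,1]^d$ and satisfies $\sum_je^{\eta G_j}g_j\le0$, whatever the true cost is. By convexity, $e^{\eta g_j}\le\cosh\eta+g_j\sinh\eta$. The potential $\sum_je^{\eta G_j}$ therefore grows by a factor of at most $\cosh\eta\le e^{\eta^2/2}$ at each step of the class. It starts at $d$, so at all times
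$$\max_jG_j\le\frac{\ln d}\eta+\frac{n\eta}2=\sqrt{2n\ln d}.$$
Together, the $\tau$ classes add at most $\tau\sqrt{2n\ln d}\le2\sqrt{\tau H\ln d}$ to each coordinate of the discrepancy. Lemma 1 completes the proof. ∎
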